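# SGD with AdaGrad Stepsizes: The Exact High-Probability Rate under Affine Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case high-probability convergence rate of SGD with AdaGrad stepsizes on smooth non-convex objectives, when the squared gradient noise is at most $\sigma_0^2+\sigma_1^2\|\nabla f\|^2$. Relative to the bound of Attia and Koren (2023), the noise dependence drops from $\sigma_0^2$ to $\sigma_0^{5/3}$ and from $\sigma_1^6$ to $\sigma_1^4$. The dependence on the horizon drops from $\log^2T/\sqrt T$ to $\log T/\sqrt T$, and from $\log^4T/T$ to $1/T$ when $\sigma_0=0$. The guarantee holds for all horizons at once and extends to sub-Gaussian noise. For a small initial accumulator, a polynomially large horizon and $\sigma_1\notin(1/2,2)$, we prove a lower bound that matches it up to a universal constant, jointly in all parameters and including every logarithm.

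## 1 Introduction

Stochastic gradient descent updates $w_{t+1}=w_t-\eta_tg_t$, where $g_t$ is an unbiased estimate of $\nabla f(w_t)$. A good stepsize depends on quantities that are seldom known, which motivates rules that learn it from the observed gradients (Duchi et al., 2011). The basic rule of this kind is AdaGrad-Norm, or AdaSGD:
$$\eta_t=\frac{\eta}{G_t},\qquad G_t=\Big(\gamma^2+\sum_{s\le t}\|g_s\|^2\Big)^{1/2},\qquad \eta,\gamma>0 .$$

Attia and Koren (2023) proved that AdaSGD converges with high probability on any $\beta$-smooth objective that is bounded below. They require neither bounded gradients nor tuning, and they allow affine noise:
$$\|g(w)-\nabla f(w)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(w)\|^2\quad\text{almost surely.}\tag{1}$$
Their rate depends on the noise polynomially worse than that of tuned SGD (Ghadimi and Lan, 2013). The same exponents appear in the later analysis of coordinate-wise AdaGrad by Hong and Lin (2024). To our knowledge, it was not known how much of this loss is caused by the algorithm and how much by the analysis. We answer this question; see Table 1.

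| | coefficient of $1/\sqrt T$ | coefficient of $1/T$ if $\sigma_0=0$ |
|---|---|---|
| Attia and Koren (2023) | $\sigma_0^2\log\frac T\delta+\sigma_0\sigma_1^2\log^2\frac T\delta$ | $\sigma_1^6\,\ell\log^4\frac T\delta$ |
| Hong and Lin (2024), dimension one | $\sigma_0^2\log\frac T\delta+\sigma_0\sigma_1^2\log^2\frac T\delta$ | $\sigma_1^6\log^4\frac T\delta$ |
| **This paper, upper and lower bound** | $\sigma_0\log T+\min\{\sigma_0^{5/3}\ell^{2/3},\sigma_0^2\ell^{1/2}\}+\sigma_0\sigma_1\ell$ | $\sigma_1^4\ell^2$ |

*Table 1: Bounds on $\frac1T\sum_t\|\nabla f(w_t)\|^2$ at confidence $1-\delta$, with $\ell=\ln(1/\delta)$. We set $\eta$, $\beta$ and the initial gap to one, take nonzero noise levels to be at least $2$, and omit factors logarithmic in $\sigma_0,\sigma_1,\ell,1/\gamma$.*

### 1.1 Our contributions

- **Upper bound (Theorem 1).** Under the assumptions of Attia and Koren, we prove the rate in the last row of Table 1, simultaneously for all $T$. Up to a universal constant it is never worse than their rate, for any parameter values.
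- **Matching lower bound (Theorem 2).** Two-dimensional instances attain this rate, and also our bound on the largest optimality gap along the run, up to a universal constant.
- **Sub-Gaussian noise (Theorem 3).** The improved exponents persist, with the same dependence on $T$. For this model Attia and Koren obtain $\log^{7/2}T/\sqrt T$, and $\log^7T/T$ when $\sigma_0=0$.

### 1.2 Analysis overview

We keep the outer argument of Attia and Koren, in which a regret inequality turns a bound on the optimality gaps into a rate. The new work is to determine how high AdaSGD can climb.

**The worst case, heuristically.** Suppose the slope is $H$ and stochastic gradients can be as large as $M\gg H$. An unbiased oracle may return a tiny gradient of the wrong sign with probability about $1-H/M$. A run of $n=M\ell/H$ such answers has probability about $\delta$. Normalization turns this run into a displacement of about $\eta\sqrt n$, so the objective rises by $\eta R$ with $R=\sqrt{HM\ell}$. Smoothness forces $H^2\lesssim\eta\beta R$. Solving gives $R=(\eta\beta)^{1/3}(\sigma_0\ell)^{2/3}$ when $M=\sigma_0$, and $R=\eta\beta\sigma_1\ell$ when $M=\sigma_1H$.

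**Bounding the climb.** Arguments based on a decorrelated stepsize pay $M$ rather than $\sqrt{HM}$. We instead split the run when $G_t$ crosses $\Gamma=\sqrt{HM\ell}$. Before the crossing, the small observed gradients certify that the true gradients have squared sum $O(\Gamma^2)$, and Cauchy–Schwarz bounds the climb. After the crossing, the bias of the stepsize telescopes to $HM/\Gamma$. A self-normalized supermartingale then bounds all remaining fluctuations by $O(\Gamma)$, however long the run is.

**Turning height into slow convergence.** For the lower bound, we lead the iterates to a summit and then onto a long shallow ramp. Noise orthogonal to the ramp keeps the stepsize small.

### 1.3 Additional related work

**Finite variance.** Ward et al. (2019) introduced the decorrelated stepsize, and Faw et al. (2022) extended it to affine variance. Wang et al. (2023) used telescoping stepsize differences, as we do, and obtained a $1/T$ rate for $\sigma_0=0$. Jin et al. (2024) obtained a $\log T/\sqrt T$ rate in expectation. These results depend polynomially on $1/\delta$, a limitation studied by Chezhegov et al. (2025). Liu (2026) and W. Jiang (2027) treat heavier tails.

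**High probability.** Kavis et al. (2022) introduced the regret approach, assuming bounded gradients. Liu et al. (2023) handle sub-Gaussian noise with $\sigma_1=0$, with a higher power of $\sigma_0$ than Attia and Koren. Our union bound over dyadic scales is in the spirit of Carmon and Hinder (2022).

**Lower bounds.** R. Jiang et al. (2025) and Liu (2026) show that AdaGrad must lose a logarithmic factor under moment assumptions. Our staircase in Section 4.3 follows their idea of hiding an increase of $f$ between iterates; see also Drori and Shamir (2020). Oracles that usually return zero are standard (Arjevani et al., 2023). Oracles that usually point the wrong way appear in Crawshaw and Liu (2025), for relaxed smoothness, and in Ou and Wang (2026), for convex problems. None of these works gives the noise exponents proved here.

## 2 Preliminaries

The function $f:\mathbb R^d\to\mathbb R$ has a $\beta$-Lipschitz gradient and a finite infimum $f^\star$, and $f(w_1)-f^\star\le\Delta$. Conditional expectation given $g_1,\dots,g_{t-1}$ is denoted $\mathbb E_{t-1}$, and $\mathbb E_{t-1}g_t=\nabla f(w_t)$. We fix $\delta\in(0,1/3]$ and put
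$$\ell=\ln(1/\delta)\ge1,\qquad b=\eta\beta,\qquad \operatorname{Log}x=\ln(e+x).$$
The symbols $c,C,\lesssim$ refer to universal constants, and $x_\pm=\max\{\pm x,0\}$. For $a\ge1$ we have $\operatorname{Log}(ax)\le\operatorname{Log}x+\ln a\le a\operatorname{Log}x$.

**Normalization.** Replace $f(w)$ by $f(\eta w)/(\eta^2\beta)$, and divide the stochastic gradients, $\gamma$ and $\sigma_0$ by $b$. This gives an equivalent run with $\eta=\beta=1$. *All lemmas and proofs use this normalization.*

**Additional notation.** Let $\Delta_t=f(w_t)-f^\star$, $h_t=\|\nabla f(w_t)\|$, $X_t=\nabla f(w_t)\cdot g_t$, and
$$S_n=\sum_{t\le n}h_t^2,\qquad V_n=\Big(\sum_{t\le n}\|g_t\|^2\Big)^{1/2},\qquad U_n=-\sum_{t\le n}\frac{X_t}{G_t}.$$

**Concentration.** We use Ville's inequality in the following form. If $(Z_t)$ is adapted and $\mathbb E_{t-1}e^{Z_t}\le1$, then with probability at least $1-e^{-\lambda}$ we have $\sum_{t\le n}Z_t\le\lambda$ for all $n$.

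## 3 Analysis under bounded affine noise

Define
$$K_0=\operatorname{Log}\frac{\sigma_0\ell}{\gamma},\qquad K_1=\operatorname{Log}\frac{b\sigma_1\ell}{\gamma},\qquad L_T=\operatorname{Log}\frac{\sigma_0\sqrt T+b(1+\sigma_1)}{\gamma},$$
$$\Psi_0=\min\Big\{b^{1/3}(\sigma_0\ell K_0)^{2/3},\ \sigma_0\sqrt{\ell K_0},\ \sigma_0\ell\Big\},\qquad \Psi_1=b\sigma_1\ell\min\{K_1,\sigma_1\ell\}\,\mathbf 1\{\sigma_1>\tfrac12\},$$
and
$$R_T=\frac\Delta\eta+bL_T+\Psi_0+\Psi_1,\qquad \mathcal E_T=\frac{\sigma_0R_T}{\sqrt T}+\frac{(1+\sigma_1^2)R_T^2+\gamma\Delta/\eta}{T}.$$

**Theorem 1.** *Assume (1), and let $\eta,\gamma>0$ be arbitrary. With probability at least $1-\delta$, AdaSGD satisfies, for every $T\ge1$,*

*(i) $\frac1T\sum_{t=1}^T\|\nabla f(w_t)\|^2\le C\,\mathcal E_T$;*

*(ii) $f(w_t)-f^\star\le C\eta R_T$ for all $t\le T+1$.*

Theorem 1 of Attia and Koren has the same form, with an extra factor $\ell$ on the term $\sigma_1^2R_T^2$, an extra term $\sigma_0^2\ell/T$, and $R_T$ replaced by a quantity of order at least
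$$\Delta/\eta+bL_T+\sigma_0\log(T/\delta)+b\sigma_1^2\log^2(T/\delta).$$
Since $\Psi_0\le\sigma_0\ell$ and $\Psi_1\le b\sigma_1^2\ell^2$, part (i) implies their rate. Neither $\Psi_0$ nor $\Psi_1$ depends on $T$. In particular, when $\sigma_0=0$ the theorem bounds the infinite sum $\sum_t\|\nabla f(w_t)\|^2$.

### 3.1 Proof of Theorem 1

We use three lemmas. The first collects known pathwise facts (cf. Attia and Koren, 2023, Lemmas 1, 4 and 8) and is proved in Appendix B.

**Lemma 1.** *For all $t$ and all $0\le m\le n$:*

1. $h_t^2\le2\Delta_t$;
2. $\sum_{t=m+1}^n\|g_t\|^2/G_t^2\le2\ln(G_n/G_m)$ *and* $\sum_{t\le n}\|g_t\|^2/G_t\le2V_n$;
3. $\Delta_{n+1}\le\Delta+U_n+\ln(G_n/\gamma)$;
4. $\sum_{t\le n}X_t\le\gamma\Delta+(1+\max_{t\le n}\Delta_t)V_n$.

The second lemma is the main estimate. For $0<H\le M$ and $\lambda\ge1$, set
$$\Gamma=\sqrt{HM\lambda},\qquad\Lambda=\Gamma\sqrt{\operatorname{Log}(\Gamma/\gamma)},\qquad\bar\Lambda=\min\{\Lambda,M\lambda\}.$$
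Then $H\sqrt\lambda\le\Gamma\le\bar\Lambda$. We also record a scaling property, valid for $\kappa,j\ge1$:

> (S) If $H$ and $M$ are multiplied by at most $\sqrt\kappa$, and $\lambda$ by $j$, then $\Lambda$ and $\bar\Lambda$ are multiplied by at most $j\kappa^{3/4}$.

This holds because multiplying $\Gamma$ by $a\ge1$ multiplies $\Lambda$ by at most $a^{3/2}$.

**Lemma 2.** *Let $y_t\in[0,H]$ be predictable and $Y_t$ adapted, with*
$$|Y_t|\le y_t\|g_t\|,\qquad Y_t\le HM,\qquad\mathbb E_{t-1}e^{-Y_t/M^2}\le e^{-y_t^2/(2M^2)}.\tag{2}$$
*With probability at least $1-2e^{-\lambda}$, we have $-\sum_{t\le n}Y_t/G_t\le18\Lambda$ for all $n$. If moreover $\|g_t\|\le M$ whenever $y_t>0$, then with probability at least $1-3e^{-\lambda}$ these sums are all at most $27\bar\Lambda$.*

The third lemma is a deterministic induction.

**Lemma 3.** *For every $C_1\ge1$ there are $C_2,C_3\ge1$ with the following property. Let $r\ge C_2(\Delta+L_T+\sigma_1)$ and $W=r\sigma_0\sqrt T+(1+\sigma_1)^2r^2$. Suppose that every $n\le T$ with $\max_{t\le n}\Delta_t\le r$ satisfies*

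*(a) $U_n\le r/2$;*

*(b) $S_n\le C_1\big((\sum_{t\le n}X_t)_++W\big)$;*

*(c) $V_n\le C_1\big(\sigma_0\sqrt T+(1+\sigma_1)(\sqrt{S_n}+r)\big)$.*

*Then $\Delta_t\le r$ for all $t\le T+1$, and $S_T\le C_3(\gamma\Delta+W)$.*

**Proof of Theorem 1.** *Step 1: three kinds of steps.* Let $m_t=\max\{\sigma_0,\sigma_1h_t\}$, so the noise has norm at most $\sqrt2m_t$. Call step $t$ *safe* if $2m_t\le h_t$. A safe step has $X_t\ge h_t^2/4$. An unsafe step has *type 0* if $m_t=\sigma_0$, and *type 1* otherwise. Type 0 requires $\sigma_0>0$ and type 1 requires $\sigma_1>1/2$. Below we omit any type that cannot occur.

For a level $r>0$, put
$$H_0=2\min\{\sqrt r,\sigma_0\},\quad M_0=4\sigma_0,\qquad H_1=2\sqrt r,\quad M_1=8\sigma_1\sqrt r .$$
Then $H_i\le M_i$. Let $I_t$ be the predictable indicator that step $t$ has type $i$ and $\Delta_t\le r$. If $I_t=1$, then $h_t\le H_i$ and $\|g_t\|\le4m_t\le M_i$. In that case $X_t$ has conditional mean $h_t^2$ and $|X_t|\le h_tM_i$. By Hoeffding's lemma, $y_t=I_th_t$ and $Y_t=I_tX_t$ satisfy (2) with $(H,M)=(H_i,M_i)$. Write $\Gamma_i,\bar\Lambda_i$ for the corresponding quantities.

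*Step 2: choice of levels.* We claim that $\bar\Lambda_i\lesssim\Psi_i$ at $r=\Psi_i$ and $\lambda=\ell$.

For $i=0$, we have $\Gamma_0\le3\sigma_0\ell$, so $\operatorname{Log}(\Gamma_0/\gamma)\le3K_0$. Since $\sqrt r\le(\sigma_0\ell K_0)^{1/3}$,
$$\Gamma_0^2K_0\le8\min\{(\sigma_0\ell K_0)^{4/3},\ \sigma_0^2\ell K_0\}.$$
Together with $M_0\ell=4\sigma_0\ell$, this proves the claim.

For $i=1$, we have $\Gamma_1^2=16\sigma_1\ell r\le16(\sigma_1\ell)^2K_1$, so $\operatorname{Log}(\Gamma_1/\gamma)\lesssim K_1$. Hence
$$\bar\Lambda_1\lesssim\sqrt r\min\{\sqrt{\sigma_1\ell K_1},\sigma_1\ell\}=\Psi_1 .$$

Now let $r_j=2^j(1+\Psi_0+\Psi_1)$ and $\lambda_j=j\ell$. Property (S) with $\kappa=r_j/\Psi_i\ge2^j$ gives $\bar\Lambda_i\lesssim j2^{-j/4}r_j$ at $(r_j,\lambda_j)$. So there is a universal $j_0\ge4$ such that
$$\Gamma_i\le\bar\Lambda_i\le r_j/108\qquad\text{for all }j\ge j_0 .\tag{3}$$

*Step 3: the good event.* For each $j\ge j_0$ and each type $i$, apply Lemma 2. Also apply Ville's inequality to $(y_t^2/2-Y_t)/M_i^2$, which gives
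$$\sum_{t\le n}y_t^2\le2\sum_{t\le n}Y_t+2M_i^2\lambda_j\qquad\text{for all }n.\tag{4}$$
The total failure probability is at most $8\sum_{j\ge4}e^{-j\ell}\le\delta$. We work on the event that all these bounds hold.

*Step 4: the hypotheses of Lemma 3.* Fix $j\ge j_0$, write $r=r_j$ and $\lambda=\lambda_j$, and let $n\le T$ satisfy $\max_{t\le n}\Delta_t\le r$.

Safe steps do not increase $U_n$. Hence $U_n\le27(\bar\Lambda_0+\bar\Lambda_1)\le r/2$, which is (a). Condition (c) follows from (1), since $V_n\le\sqrt{S_n}+(\sigma_0^2n+\sigma_1^2S_n)^{1/2}$.

For (b), the right side of (4) is nonnegative, so we may double it. Adding the three kinds of steps gives
$$S_n\le4\Big(\sum_{t\le n}X_t\Big)_++4M_0^2\lambda+4M_1^2\lambda .$$
By (3), $M_1^2\lambda=4\sigma_1\Gamma_1^2\le4\sigma_1r^2$. If $\sigma_0\le\sqrt r$, then likewise $M_0^2\lambda=2\Gamma_0^2\le2r^2$. Otherwise $H_0=2\sqrt r$, so $S_n\le TH_0^2$. The term $4M_0^2\lambda$ may then be replaced by
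$$\min\{4M_0^2\lambda,\ TH_0^2\}\le2M_0H_0\sqrt{\lambda T}\le8\sigma_0r\sqrt T .$$
Thus (b) holds with a universal $C_1$.

Given $T$, take the least $j\ge j_0$ with $r_j\ge C_2(\Delta+L_T+\sigma_1)$. Since $L_T\ge1$ and $\sigma_1\le1+\Psi_1$, we have $r_j\lesssim R_T$. Lemma 3 gives both conclusions. ∎

### 3.2 Proof of Lemma 2

We need the following comparison, proved in Appendix B.

**Lemma 4.** *Let $P_t,Q_t\in[0,B]$ be adapted, with $\mathbb E_{t-1}P_t\le\mathbb E_{t-1}Q_t$. With probability at least $1-e^{-\lambda}$, we have $\sum_{t\le n}P_t\le2\sum_{t\le n}Q_t+5B\lambda$ for all $n$.*

**Proof of Lemma 2.** Put $B=HM$, so that $\Gamma^2=B\lambda$. By (2) and Jensen's inequality, $\mathbb E_{t-1}Y_t\ge y_t^2/2$. Call step $t$ *early* if $G_{t-1}\le\Gamma$, and *late* otherwise. The early steps form an initial segment, which may be empty or infinite.

*Early steps.* Apply Lemma 4 to $P_t=y_t^2/2$ and $Q_t=(Y_t)_+$. Let $m$ be any early step, and let $\Sigma=\sum_{t\le m}y_t^2$. Cauchy–Schwarz for $t<m$ and the bound $Y_m\le B$ give $\sum_{t\le m}(Y_t)_+\le\Gamma\sqrt\Sigma+B$. Therefore
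$$\Sigma\le4\Gamma\sqrt\Sigma+14\Gamma^2,\qquad\text{so}\qquad\sqrt\Sigma\le7\Gamma .$$
By Lemma 1, $\sum_{t\le m}\|g_t\|^2/G_t^2\le1+2\ln(\Gamma/\gamma)\le3\operatorname{Log}(\Gamma/\gamma)$. A second use of Cauchy–Schwarz yields
$$\sum_{t\le m}|Y_t|/G_t\le13\Lambda .\tag{5}$$

Suppose now that $\|g_t\|\le M$ whenever $y_t>0$. Consider
$$P_t=\frac{y_t\|g_t\|}{2G_t},\qquad Q_t=\mathbf 1\{y_t>0\}\frac{\|g_t\|^2}{G_t},$$
both of which lie in $[0,M]$. If $y_t>0$, then $y_t/2\le\mathbb E_{t-1}\|g_t\|$ by (2). Given the past, $\|g_t\|/G_t$ is an increasing function of $\|g_t\|$. Chebyshev's association inequality therefore gives
$$\mathbb E_{t-1}P_t\le\mathbb E_{t-1}\big[\|g_t\|\big]\,\mathbb E_{t-1}\big[\|g_t\|/G_t\big]\le\mathbb E_{t-1}Q_t .$$
For early $m$, Lemma 1 gives $\sum_{t\le m}Q_t\le2\Gamma+M\le3M\lambda$. By Lemma 4, outside a further event of probability $e^{-\lambda}$,
$$\sum_{t\le m}|Y_t|/G_t\le2\sum_{t\le m}P_t\le22M\lambda .\tag{6}$$

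*Late steps.* Define $Z_t=(Y_t)_-/G_t-(Y_t)_+/G_{t-1}$. Then
$$-\frac{Y_t}{G_t}\le Z_t+B\Big(\frac1{G_{t-1}}-\frac1{G_t}\Big),\qquad-\frac B\Gamma\le Z_t\le-\frac{Y_t}{G_{t-1}} .$$
The stepsize differences telescope and contribute at most $B/\Gamma\le\Gamma$.

Let $\mu=\Gamma/(2B)$, so that $\mu Z_t\ge-1/2$. Call a late step *intermediate* if $G_{t-1}\le\Gamma M/H$. On such steps we use the inequality $e^{z-z^2}\le1+z$ for $z\ge-1/2$, familiar from Cesa-Bianchi et al. (2007). It gives
$$\mathbb E_{t-1}e^{\mu Z_t-\mu^2Z_t^2}\le1+\mu\mathbb E_{t-1}Z_t\le1 .$$
On the other late steps $\mu/G_{t-1}\le1/M^2$. There, (2) and Jensen's inequality give
$$\mathbb E_{t-1}e^{\mu Z_t}\le\mathbb E_{t-1}e^{-\mu Y_t/G_{t-1}}\le1 .$$
By Ville's inequality, with probability at least $1-e^{-\lambda}$, for all $n$,
$$\sum_{t\le n\text{ late}}Z_t\le\frac\lambda\mu+\mu\sum_{t\le n\text{ intermediate}}Z_t^2 .$$

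Next, $Z_t^2\le H^2\|g_t\|^2/G_t^2+B^2(G_{t-1}^{-2}-G_t^{-2})$. The intermediate steps are consecutive. Applying Lemma 1 to all but the last of them gives
$$\sum_{t\le n\text{ intermediate}}Z_t^2\le H^2\Big(1+2\ln\frac MH\Big)+\frac{B^2}{\Gamma^2}\le3B .$$
Since $\lambda/\mu=2\Gamma$ and $3\mu B=3\Gamma/2$, the late steps contribute at most $5\Gamma\le5\bar\Lambda$ in total. Adding (5), or the smaller of (5) and (6), proves the two claims. ∎

### 3.3 Proof of Lemma 3

Constants in this proof may depend on $C_1$. We have $r\ge1$ and $\Delta_1\le\Delta\le r$. Suppose that $\Delta_t\le r$ for all $t\le n$, where $n\le T$. Lemma 1(4), together with (b) and (c), gives
$$S_n\lesssim\gamma\Delta+W+(1+\sigma_1)r\sqrt{S_n},\qquad\text{hence}\qquad S_n\lesssim\gamma\Delta+W .$$
Substituting into (c) and using the AM–GM inequality,
$$G_n\lesssim\gamma+\sigma_0\sqrt T+(1+\sigma_1)^2r\le r(1+\sigma_1)\big(\gamma+\sigma_0\sqrt T+1+\sigma_1\big).$$
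Lemma 1(3) and (a) now give
$$\Delta_{n+1}\le\Delta+r/2+C+\ln r+\sigma_1+L_T ,$$
which is at most $r$ when $C_2$ is large enough. This completes the induction, and the case $n=T$ gives the bound on $S_T$. ∎

## 4 A matching lower bound

**Theorem 2.** *Let $\beta,\eta,\gamma,\Delta>0$, $\sigma_0\ge0$ and $\sigma_1\in[0,\frac12]\cup[2,\infty)$. Assume that $128\gamma\ell\le\min\{b,\sqrt{\beta\Delta}\}$, that $128\gamma\ell\le\sigma_0$ if $\sigma_0>0$, and that*
$$T\ge\big(4(1+\sigma_0/b+\sigma_1)\,\ell R_T/b\big)^4 .\tag{7}$$
*Then there are a $\beta$-smooth $f:\mathbb R^2\to\mathbb R$ that attains its minimum, a point $w_1$ with $f(w_1)-f^\star\le\Delta$, and an unbiased oracle satisfying (1), such that with probability greater than $\delta$,*

*(i) $\frac1T\sum_{t=1}^T\|\nabla f(w_t)\|^2\ge c\,\mathcal E_T$;*

*(ii) $\max_{t\le T}f(w_t)-f^\star\ge c\eta R_T$.*

The conditions on $\gamma$ describe its usual role as a small regularizer. The threshold (7) is polynomial in the problem parameters and polylogarithmic in $1/\gamma$ and $1/\delta$, so each term of $R_T$ dominates in some regime. We do not claim sharpness for large $\gamma$ or for $\sigma_1\in(1/2,2)$.

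One consequence concerns tuning. If $\sigma_0\ge\sqrt{\beta\Delta}$, the weighted AM–GM inequality gives $R_T\gtrsim(\beta\Delta)^{1/4}\sigma_0^{1/2}$ for every $\eta$. Within the range of Theorem 2, no choice of $\eta$ therefore beats $(\beta\Delta)^{1/4}\sigma_0^{3/2}/\sqrt T$, whereas tuned SGD has leading term $(\beta\Delta)^{1/2}\sigma_0/\sqrt T$.

### 4.1 Proof of Theorem 2

Write $R=R_T\ge1$. A *climb of height $A$* consists of:

- a function $\phi:(-\infty,z]\to\mathbb R$ that attains its minimum, has a $\frac34$-Lipschitz derivative, and satisfies $\phi'(z)=0$;
- points $x_1<\dots<x_{n+1}=z$, where $n\ge0$;
- an unbiased oracle for $\phi$ at $x_1,\dots,x_n$ that satisfies (1).

These must have the following properties.

- (C1) $\phi(x_1)-\min\phi\le\Delta$ and $\phi(z)-\min\phi\ge A$.
- (C2) If $n\ge1$, then $z-x_n\ge T^{-1/8}/8$.
- (C3) With probability greater than $\delta$, AdaSGD started at $x_1$ reaches $z$ within $T/2$ steps, visiting only the points $x_k$.

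**Lemma 5.** *Given a climb of height $A\in(0,R]$, there is an instance as in Theorem 2 on which, with probability greater than $\delta$, we have $\max_{t\le T}\Delta_t\ge A/2$ and $S_T\gtrsim A\sigma_0\sqrt T+(1+\sigma_1^2)A^2$.*

**Lemma 6.** *Under the assumptions of Theorem 2, for each of*
$$\Delta,\qquad\operatorname{Log}(1/\gamma),\qquad\mathbf 1\{\sigma_0>0\}\ln T,\qquad\Psi_0,\qquad\Psi_1$$
*there is a climb whose height is at least a universal constant times that quantity.*

**Proof of Theorem 2.** We have $L_T\le\operatorname{Log}(1/\gamma)+\ln(1+\sigma_0\sqrt T)+\sigma_1$. Also $\sigma_0\le T$ and $\sigma_1\le1+\Psi_1$. Hence $R$ is at most a constant times the largest quantity in Lemma 6, and there is a climb of height $cR$ with $c\le1$. Apply Lemma 5, and note that $\gamma\Delta\le R^2$. ∎

### 4.2 Proof of Lemma 5

Set
$$\varepsilon^2=2^{-10}\max\Big\{\frac{A\sigma_0}{\sqrt T},\ \frac{(1+\sigma_1^2)A^2}T\Big\}.$$
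By (7), $4\varepsilon\le T^{-1/8}/8$ and $\varepsilon^2\le2^{-10}A$.

We modify and extend $\phi$ as follows.

1. On $[z-4\varepsilon,z]$, subtract $(x-z+4\varepsilon)/4$ from $\phi'(x)$. The slope at $z$ becomes $-\varepsilon$.
2. Keep the slope $-\varepsilon$ on the *ramp* $[z,z+A/(2\varepsilon)]$.
3. After the ramp, raise the slope to zero at unit rate, and keep it zero.

The resulting function $\tilde\phi$ is 1-smooth. By (C2), nothing changes at $x_1,\dots,x_n$. On $[z-4\varepsilon,z]$ we have $\tilde\phi\ge\phi(z)-8\varepsilon^2$, and the later decrease is $A/2+\varepsilon^2/2$. Hence the minimum is unchanged, the initial gap is at most $\Delta$, and $\tilde\phi(z)-\min\tilde\phi\ge A/2$.

Let $f(x,y)=\tilde\phi(x)$ and $w_1=(x_1,0)$. When $x\in\{x_1,\dots,x_n\}$, use the oracle of the climb in the first coordinate and zero in the second. When $x$ is on the ramp, return
$$\Big(-\varepsilon,\ \pm\sqrt{\sigma_0^2+\sigma_1^2\varepsilon^2}\Big)$$
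with a uniformly random sign. Elsewhere return the exact gradient. This oracle is unbiased and satisfies (1).

Every answer on the ramp has norm $\rho=(\sigma_0^2+(1+\sigma_1^2)\varepsilon^2)^{1/2}$. So the $k$-th step on the ramp increases $x$ by at most $\varepsilon/(\rho\sqrt k)$, and $T$ steps increase it by at most $2\varepsilon\sqrt T/\rho$. Whichever term attains the maximum defining $\varepsilon$, we have $4\varepsilon^2\sqrt T\le A\rho$. The displacement is therefore at most the length of the ramp.

On the event in (C3), at least $T/2$ of $w_1,\dots,w_T$ thus lie on the ramp, and $S_T\ge T\varepsilon^2/2$. ∎

### 4.3 Proof of Lemma 6

In normalized units, the assumptions give $\gamma^2\le\Delta$ and $128\gamma\ell\le1$. Condition (7) gives $T\ge256$.

**Height $\Delta$.** Take $n=0$, $z=0$ and $\phi(x)=\frac\Delta2\big(1+\cos(x/\sqrt\Delta)\big)$.

In the remaining constructions we prescribe numbers $a_1,\dots,a_n>0$ and set
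$$\hat G_k^2=\gamma^2+\sum_{i\le k}a_i^2,\qquad u_k=a_k/\hat G_k,\qquad x_{k+1}=x_k+u_k .$$
The answers $-a_1,\dots,-a_n$ then move AdaSGD along the points $x_k$. An answer of zero changes neither the iterate nor the accumulator.

**Staircases.** Choose $q_k\in(0,a_k]$ for $k\le n$, and $q_{n+1}=0$, such that $q_k,q_{k+1}\le u_k/16$ and $q_1\le\gamma/\sqrt2$. Let $\phi'=-q_1$ to the left of $x_1$. For $0\le v\le u_k$, let
$$\phi'(x_k+v)=\tfrac12\min\{v,u_k-v\}-\Big(1-\frac v{u_k}\Big)q_k-\frac v{u_k}q_{k+1}.$$
This derivative is $\frac9{16}$-Lipschitz, and $\phi(x_{k+1})-\phi(x_k)\ge u_k^2/16$.

On the first half of the $k$-th interval, $\phi'(x_k+v)\ge-q_k+v/4$, so $\phi\ge\phi(x_k)-2q_k^2$. On the second half, $\phi\ge\phi(x_k)$, because the tent has already contributed $u_k^2/16$. For $k\ge2$ we have $2q_k^2\le u_{k-1}^2/16$. Consequently $\min\phi\ge\phi(x_1)-2q_1^2\ge\phi(x_1)-\Delta$, and (C1) holds with $A=\sum_ku_k^2/16$.

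At $x_k$, the oracle returns $-a_k$ with probability $q_k/a_k$, and zero otherwise. It is unbiased.

*Height $\operatorname{Log}(1/\gamma)$.* Take $\hat G_k=\gamma(4/3)^{k/2}$ and $a_k=q_k=\hat G_k/2$. Then $u_k=1/2$ and the oracle is exact. Let $n$ be the largest integer with $\hat G_n\le1/16$. Since $\gamma\le1/128$, we have $\operatorname{Log}(1/\gamma)\lesssim n\le7R\le T/2$. The height is $n/64$.

*Height $\ln T$, when $\sigma_0>0$.* Take $a_k=\gamma$, so that $u_k=(k+1)^{-1/2}$. Let $q_k=\gamma u_k/2$ and $n+1=\lfloor T^{1/4}\rfloor$. The noise is at most $\gamma\le\sigma_0$, and $u_n\ge T^{-1/8}$. The expected time to reach $z$ is $\sum_k2/u_k\le2T^{3/8}$, so Markov's inequality gives (C3). The height is $\frac1{16}\sum_{k\le n}(k+1)^{-1}\gtrsim\ln T$.

**Uphill runs.** Fix an integer $2\le n\le T^{1/4}$, a real $\kappa\ge1$, and $H\in(0,\infty]$. Put
$$u=\min\{1/2,\sqrt{\kappa/n}\},\qquad\hat G_k=\gamma(1-u^2)^{-k/2},\qquad a_k=u\hat G_k .$$
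All steps have length $u$, so (C2) holds. Also $\hat G_n\le\gamma e^{nu^2}\le\gamma e^\kappa$.

Let $x_1=2\gamma$, so that $z=2\gamma+nu$. Let $\phi=0$ on $(-\infty,0]$, and on $[0,z]$ let
$$\phi'(x)=\min\{x/2,\ (z-x)/2,\ H\}.$$
Then $\phi(x_1)\le\gamma^2\le\Delta$. Integrating over the middle half of $[0,z]$ gives
$$\phi(z)\ge\frac z2\min\Big\{\frac z8,H\Big\},\qquad\text{where }z\ge nu=\min\{n/2,\sqrt{n\kappa}\}\ge1 .\tag{8}$$

Write $p_k=\phi'(x_k)$. For a number $s_k$ chosen below, the oracle at $x_k$ returns $-a_k$ with probability $s_k/(s_k+p_k+a_k)$, and $p_k+s_k$ otherwise. It is unbiased, and it satisfies (1) if
$$p_k+a_k\le s_k\le\max\{\sigma_0,\sigma_1p_k\}.\tag{9}$$
Since $1/(1+x)>e^{-x}$ for $x>0$, property (C3) holds if
$$\sum_{k\le n}(p_k+a_k)/s_k\le\ell .\tag{10}$$

*Height $\Psi_0$, when $\sigma_0>0$.* Choose
$$H=\tfrac18\min\{\sigma_0,\sqrt{\Psi_0}\},\qquad\kappa=\ln(H/\gamma),\qquad n=\lfloor\sigma_0\ell/(2H)\rfloor,\qquad s_k=\sigma_0 .$$
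From $\Psi_0\ge\min\{\sigma_0,\sigma_0^{2/3}\}$ we get
$$8H\ge\sigma_0^{1/3}\min\{1,\sigma_0\}^{2/3}\ge\sigma_0^{1/3}(128\gamma\ell)^{2/3}.$$
Hence $\kappa\ge1+\frac13\ln(\sigma_0\ell/\gamma)\ge\max\{1,K_0/3\}$, and $4\le n\le4\ell(1+\sigma_0)\le T^{1/4}$. Since $p_k,a_k\le H$, both (9) and (10) hold. Finally,
$$Hz\gtrsim\min\{\sigma_0\ell,\sqrt{H\sigma_0\ell K_0}\}\gtrsim\min\big\{\sigma_0\ell,\ \sigma_0\sqrt{\ell K_0},\ \Psi_0^{1/4}\sqrt{\sigma_0\ell K_0}\big\}\ge\Psi_0 ,$$
where the last step uses $\sqrt{\sigma_0\ell K_0}\ge\Psi_0^{3/4}$. As $H\le\sqrt{\Psi_0}$, it follows that $z^2\gtrsim\Psi_0$ too. By (8), $\phi(z)\gtrsim\Psi_0$.

*Height $\Psi_1$.* If $\sigma_1\le1/2$ or $\sigma_1\ell<32$, then $\Psi_1\le32^2$ and the first staircase suffices. Otherwise $\sigma_1\ge2$, and we choose
$$H=\infty,\qquad\kappa=\ln\frac{\sqrt{\sigma_1}}{4\gamma},\qquad n=\lfloor\sigma_1\ell/16\rfloor,\qquad s_k=\sigma_1p_k .$$
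Then $2\le n\le T^{1/4}$. From $128\gamma\ell\le1$ we get $\kappa\ge1+\frac12\ln(\sigma_1\ell/\gamma)\ge\max\{1,K_1/2\}$.

We have $a_1\le\gamma=p_1$. For $k\ge2$, the bound $\hat G_n\le\sqrt{\sigma_1}/4$ gives
$$\frac{a_k}{p_k}\le\frac{\sqrt{\sigma_1}}{2\min\{k-1,\ n+1-k\}} .$$
Every ratio $a_k/p_k$ is thus at most $\sigma_1-1$, which proves (9). Using $\sum_{i\le n}1/i\le2\sqrt n$, the sum in (10) is at most
$$\frac{n+1+2\sqrt{\sigma_1n}}{\sigma_1}\le\frac\ell8+\frac{\sqrt\ell}2\le\ell .$$
By (8), $\phi(z)\gtrsim\min\{n^2,n\kappa\}\gtrsim\Psi_1$. ∎

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- A. Attia, T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. *ICML*, 2023.
- Y. Carmon, O. Hinder. Making SGD parameter-free. *COLT*, 2022.
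- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- S. Chezhegov et al. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. *ICML*, 2025.
- M. Crawshaw, M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. arXiv:2505.04599, 2025.
- Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- M. Faw et al. The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. *COLT*, 2022.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
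- Y. Hong, J. Lin. Revisiting convergence of AdaGrad with relaxed assumptions. *UAI*, 2024.
- R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. *COLT*, 2025.
- W. Jiang. When does AdaGrad-Norm converge under heavy-tailed noise? arXiv:2612.48379, 2027.
- R. Jin, X. Wang, B. Wang. Stability and convergence analysis of AdaGrad for non-convex optimization via novel stopping time-based techniques. arXiv:2409.05023, 2024.
- A. Kavis, K. Levy, V. Cevher. High probability bounds for a class of nonconvex algorithms with AdaGrad stepsize. *ICLR*, 2022.
- Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. *ICML*, 2026.
- Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, H. L. Nguyen. High probability convergence of stochastic gradient methods. *ICML*, 2023.
- W. Ou, X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.
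- B. Wang, H. Zhang, Z.-M. Ma, W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. *COLT*, 2023.
- R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.

## Appendix A: Extension to sub-Gaussian noise

We now replace (1) by
$$\mathbb E_{t-1}e^{\zeta_t}\le e,\qquad\zeta_t=\frac{\|g_t-\nabla f(w_t)\|^2}{\sigma_0^2+\sigma_1^2\|\nabla f(w_t)\|^2},\tag{11}$$
with $0/0=0$. Truncating the noise would cost powers of $\log T$. We avoid this by truncating only the positive part of $X_t$, at a level that does not require a union bound over steps.

**Theorem 3.** *Assume (11), and let*
$$\nu=\sqrt{\operatorname{Log}(\sigma_0/b+\sigma_1)},\qquad K=\operatorname{Log}\frac{\nu\ell(\sigma_0+b+b\sigma_1)}\gamma,$$
$$\Psi=b^{1/3}(\nu\sigma_0\ell K)^{2/3}+b\nu(1+\sigma_1)\ell K .$$
*With probability at least $1-\delta$, the conclusions of Theorem 1 hold for all $T\ge\ell$, with $\Psi$ in place of $\Psi_0+\Psi_1$.*

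Since (1) implies (11), Theorem 2 applies to this model too. For fixed $\delta$, the two bounds differ only by powers of $\nu$ and $K$, neither of which depends on $T$.

**Proof.** For a level $r\ge\Psi\ge1$, put
$$H=2\sqrt r,\qquad s=\sigma_0+\sigma_1H,\qquad M=4\nu(s+H).$$
Let $I_t=\mathbf 1\{\Delta_t\le r\}$, $y_t=I_th_t$ and $Y_t=I_t\min\{X_t,HM\}$.

*Verifying (2).* The first two conditions are immediate. For the third, assume $I_t=1$, $h=h_t>0$ and $s>0$, since the other cases are trivial. The variable $N=X_t-h^2$ has conditional mean zero, and $\mathbb E_{t-1}e^{N^2/(hs)^2}\le e$. The inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $\mathbb E_{t-1}e^{-\theta N}\le e^{\theta^2h^2s^2}$ for $0\le\theta hs\le1$. Hence
$$\mathbb E_{t-1}e^{-\theta X_t}\le e^{-15\theta h^2/16}\qquad\text{for }0\le\theta\le\frac1{16(s+H)^2}.\tag{12}$$

Let $x_0=HM/(2hs)\ge2\nu$. Using $h^2\le HM/2$ and $s/H\le\sigma_0+\sigma_1\le e^{\nu^2}$,
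$$\mathbb E_{t-1}(X_t-HM)_+\le hs\int_{x_0}^\infty e^{1-x^2}dx\le\frac{h^2s^2}{HM}e^{1-4\nu^2}\le\frac{h^2}4 .$$
Moreover, $e^{-Y_t/M^2}\le e^{-X_t/M^2}+(X_t-HM)_+/M^2$. With $v=h^2/M^2\le1/16$, we obtain
$$\mathbb E_{t-1}e^{-Y_t/M^2}\le e^{-15v/16}+v/4\le1-v/2\le e^{-v/2}.$$

*Choice of levels.* At $r=\Psi$ and $\lambda=\ell$,
$$\Gamma^2=8\nu\sigma_0\ell\sqrt\Psi+16\nu(1+\sigma_1)\ell\Psi\le24\Psi^2/K .$$
Also $\Psi\le2\nu\ell K(1+\sigma_0+\sigma_1)$, so $\operatorname{Log}(\Gamma/\gamma)\lesssim K$ and $\Lambda\lesssim\Psi$. By (S), there is a universal $j_0\ge4$ such that, for $j\ge j_0$, the choices $r=2^j\Psi$ and $\lambda=j\ell$ satisfy $H\sqrt\lambda\le\Lambda\le r/36$.

*The good event.* For each $j\ge j_0$, apply the first claim of Lemma 2. Apply Ville's inequality twice more, using (12) with the largest admissible $\theta$, and using $\mathbb E_{t-1}e^{a(\zeta_t-1)}\le1$ for predictable $a\in[0,1]$. For all $n$, this gives
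$$\sum_{t\le n}I_t\big(\tfrac{15}{16}h_t^2-X_t\big)\le16(s+H)^2\lambda,\qquad\sum_{t\le n}y_t^2(\zeta_t-1)\le H^2\lambda .\tag{13}$$
One further application, independent of $j$, gives $\sum_{t\le n}\zeta_t\le n+2\ell$ for all $n$. The total failure probability is at most $\delta^2+4\sum_{j\ge4}e^{-j\ell}\le\delta$.

*The hypotheses of Lemma 3.* Let $T\ge\ell$, and let $n\le T$ satisfy $\max_{t\le n}\Delta_t\le r$. Since $Y_t\le X_t$ for $t\le n$, we have $U_n\le18\Lambda\le r/2$, which is (a).

The first bound in (13) gives
$$S_n\lesssim\Big(\sum_{t\le n}X_t\Big)_++\sigma_0^2\lambda+(1+\sigma_1)^2r^2 .$$
Since also $S_n\le TH^2$, we may replace $\sigma_0^2\lambda$ by $\min\{\sigma_0^2\lambda,TH^2\}\le\sigma_0r\sqrt T$. This is (b).

Finally,
$$\sum_{t\le n}\|g_t-\nabla f(w_t)\|^2=\sum_{t\le n}\zeta_t(\sigma_0^2+\sigma_1^2h_t^2)\le3\sigma_0^2T+\sigma_1^2(S_n+r^2),$$
which gives (c). Take the least $j\ge j_0$ with $2^j\Psi\ge C_2(\Delta+L_T+\sigma_1)$. As $\sigma_1\le\Psi$, Lemma 3 completes the proof. ∎

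## Appendix B: Proofs of the auxiliary lemmas of Section 3

**Proof of Lemma 1.** Part 1 follows from $f^\star\le f(w_t-\nabla f(w_t))\le f(w_t)-h_t^2/2$. For part 2, sum the inequalities
$$\frac{\|g_t\|^2}{G_t^2}=1-\frac{G_{t-1}^2}{G_t^2}\le2\ln\frac{G_t}{G_{t-1}},\qquad\frac{\|g_t\|^2}{G_t}\le2(G_t-G_{t-1}),$$
and use $G_n-\gamma\le V_n$. Smoothness gives
$$\frac{X_t}{G_t}\le\Delta_t-\Delta_{t+1}+\frac{\|g_t\|^2}{2G_t^2}.$$
Summing over $t$ proves part 3. For part 4, multiply by $G_t$ before summing, and use
$$\sum_{t\le n}G_t(\Delta_t-\Delta_{t+1})\le\gamma\Delta_1+(G_n-\gamma)\max_{t\le n}\Delta_t .\qquad∎$$

**Proof of Lemma 4.** Let $Z_t=(P_t-2Q_t)/(5B)$. Then $|Z_t|\le1$ and $Z_t^2\le(P_t+4Q_t)/(25B)$. Hence
$$\mathbb E_{t-1}e^{Z_t}\le1+\mathbb E_{t-1}[Z_t+Z_t^2]\le1+\frac{6}{25B}\mathbb E_{t-1}[P_t-Q_t]\le1 ,$$
and Ville's inequality gives the claim. ∎
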